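\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypo}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\xnom}{x^{\mathrm{nom}}}
\newcommand{\xpi}{x^{\mathrm{pi}}}
\newcommand{\Vpi}{V^{\mathrm{pi}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{A Sharp Bound on the Inefficiency of Learnable Rank-Based Rewards: Application to Energy Savings}}
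\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Principal--Agent ranking game of Alasseur, Bayraktar, Dumitrescu and Jacquet when agents are ranked against an average of past outcomes, in which the latest outcome has limiting weight $l\in[0,1]$. A bonus is called learnable if this process reaches the mean-field equilibrium from a non-meagre set of initial distributions. We show that, for $l>0$, learnability alone limits how much money a bonus can waste. For a homogeneous population and piecewise smooth bonuses with negative slope and normalized spread at most $A$, the largest overpayment of a learnable bonus, relative to the cheapest contract with the same mean outcome, is of exact order $l^{-1}\ln(1+lA)$ for large $A$, uniformly in $l$. It is thus logarithmic in $A$ for fixed $l>0$, and linear for fictitious play ($l=0$). For $l>0$ and under a growth condition, the Principal's optimal Gaussian-quantile bonus is the only shape that stays learnable at arbitrarily high stakes. This bonus is globally attracting for small savings targets, but for large targets its undamped dynamics has orbits of period three. We illustrate the results on a calibration for the French electricity market.
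\end{abstract}

\section{Introduction}

\subsection{Motivation and contributions}
An electricity retailer subject to a savings obligation can pay its customers according to how their consumption ranks among that of similar households. Alasseur, Bayraktar, Dumitrescu and Jacquet~\cite{ABDJ} model such a scheme as a mean-field game steered by a Principal. They compute its unique equilibrium and show that, for a homogeneous population, the best bonus is an affine function of the Gaussian quantile of the rank. We call it the \emph{normal-scores} bonus.

This analysis supposes that households foresee the distribution against which they will be ranked. In practice they know past distributions, and the retailer may even use these as the official benchmark. The outcome then follows the damped best-response iteration that appears as a numerical method in~\cite[Algorithm~2]{ABDJ}, where its convergence is not established. A contract is useful only if this iteration finds its equilibrium.

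One might expect a trade-off between this requirement and the cost of the contract. Our main result says the opposite: when the benchmark has a short memory, every bonus whose equilibrium can be learned is close to being cost-minimal.

Our contributions are the following. They concern piecewise $C^1$ bonuses with negative slope (Assumption~\ref{hyp:b}), and $l$ denotes the limiting weight of the latest period in the benchmark.
\begin{itemize}
\item For a homogeneous population, the worst overpayment of a learnable bonus of normalized spread at most $A$ is of order $l^{-1}\ln(1+lA)$. The upper and lower bounds match up to absolute constants, for all $l\in[0,1]$ and all large $A$ (Theorem~\ref{thm:main}).
\item In~\cite{ABDJ}, one unitary bonus is offered to sub-populations that respond to it with different intensities. For $l>0$ and under a growth condition, normal scores are the only unitary bonus that is learnable in every sub-population (Theorem~\ref{thm:gauss}). The optimal shape is therefore characterized without any reference to the retailer's objective.
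\item Normal scores attract every initial benchmark in our state space if the targeted saving is below $\sqrt{2/\pi}$ standard deviations. For large targets the undamped iteration has orbits of period three, although its linearization at the equilibrium has spectral radius zero (Theorem~\ref{thm:global}). Hence, under the same growth condition, no bonus makes the undamped iteration globally convergent at high stakes.
\end{itemize}
The first two results rely on a spectral lemma which expresses learnability through the zeros of the Laplace transform of the prize distribution (Proposition~\ref{prop:crit}).

\subsection{Related literature}
Mean-field games with rank-based rewards are studied in~\cite{BZ16,BCZ,NZ}. The works closest to ours are Bayraktar and Zhang~\cite{BZ21}, who find the equilibrium explicitly, solve several design problems and compute a price of anarchy, and~\cite{ABDJ}. We take from them the formulas for the best response, the equilibrium and the cost of a bonus. Their results concern equilibria, and not the process leading to them.

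Fictitious play converges in potential mean-field games~\cite{CH} and in monotone ones~\cite{Perrin}; see~\cite{survey} for a survey. Briani and Cardaliaguet~\cite{BC} prove that stable solutions of potential games are local attractors. Ranking games are in general neither potential nor monotone. Cycles of learning processes have been known since Shapley~\cite{Shapley}, and Hopkins and Seymour~\cite{HS} use linearization to show the instability of dispersed prices, in games where payoffs also depend on a rank. The equilibrium equation used here has the form of the logit equilibrium of an all-pay auction~\cite{AGH}. Best-response dynamics in Tullock contests are analyzed in~\cite{EGG}. The idea that dynamically stable equilibria can be much more efficient than arbitrary ones appears, for congestion games, in~\cite{KPT}. In our setting the equilibrium is unique, and stability selects among contracts.

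On the analytic side, the principle that zero-free Laplace transforms force Gaussian behavior is due to Marcinkiewicz~\cite{Mar}. It was made quantitative by Michelen and Sahasrabudhe~\cite{MS} and by Dinh, Ghosh, Tran and Tran~\cite{DGTT}, and Lemma~\ref{lem:var} is in the spirit of these papers. Our construction of cycles uses the method of inner equations and Stokes constants from the theory of exponentially small splitting~\cite{KS,HM}.

Section~\ref{sec:model} presents the model and the efficiency results. Section~\ref{sec:global} deals with the global dynamics of the optimal bonus, Section~\ref{sec:appli} with the French calibration, and Section~\ref{sec:ext} with more general rewards.

\emph{The longer proofs are deferred to the Appendix.}

\section{Model}\label{sec:model}

\subsection{Notation and assumptions}
We write $N$ and $\varphi$ for the standard normal c.d.f.\ and p.d.f., and $F_\mu$, $q_\mu$ for the c.d.f.\ and the quantile function of a distribution $\mu$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.
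\begin{itemize}
\item[$\diamond$] \textbf{Consumers.} A continuum of identical agents have cumulated consumption $X(T)=\xnom+\int_0^Ta(t)\,dt+\sigma W(T)$, where $W$ is an individual Brownian motion. The progressively measurable effort $a$ costs $\int_0^Tc\,a(t)^2dt$.
\item[$\diamond$] \textbf{Retailer.} Given a benchmark distribution $\mu$, an agent who consumes $x$ receives $B(F_\mu(x))-px$, where $p$ is the price of energy. We work with the normalized bonus $b=B/(2c\sigma^2)$ and call $\sup b-\inf b$ its \emph{spread}.
\end{itemize}

\begin{hypo}\label{hyp:b}
The bonus $b:(0,1)\to\R$ is continuous, non-increasing, and $C^1$ outside a finite set. The function $\eta(r)=r(1-r)|b'(r)|$ is bounded and tends to $0$ as $r\to0$ and as $r\to1$. We call $b$ \emph{strict} if moreover $b'<0$ outside a finite set.
\end{hypo}

This assumption is in force throughout. It covers piecewise linear bonuses, and the normal-scores bonuses $b=\mathrm{const}-\kappa N^{-1}$ with $\kappa>0$. It implies $|b(r)|=o(|\ln r(1-r)|)$ at both ends, so that
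\[
M(z)=\int_0^1e^{-zb(r)}dr
\]
is an entire function.

\begin{hypo}\label{hyp:l}
The damping coefficients $l_n\in(0,1]$ satisfy $\sum_n l_n=\infty$ and converge to some $l\in[0,1]$.
\end{hypo}

\subsection{Mean-field game between agents}

\paragraph{Previous results}
Without a bonus, consumption is Gaussian with mean $\xpi=\xnom-pT/(2c)$ and standard deviation $\sigma\sqrt T$. We denote the corresponding utility by $\Vpi$, and from now on measure consumption by $\xi=(X(T)-\xpi)/(\sigma\sqrt T)$. By~\cite{BZ21,ABDJ}, the best response $\Phi(\mu)$ to a benchmark $\mu$ has density $\gamma^{-1}\varphi\,e^{b\circ F_\mu}$, where $\gamma$ is the normalizing constant, and yields the utility $\Vpi+2c\sigma^2\ln\gamma$. As in these papers, we use the same formulas for unbounded bonuses. Separating variables gives the unique equilibrium $\mu^*=\Phi(\mu^*)$ and its value:
\begin{equation}\label{eq:equil}
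q_{\mu^*}(r)=N^{-1}\Big(\frac1{M(1)}\int_0^re^{-b(s)}ds\Big),\qquad V=\Vpi-2c\sigma^2\ln M(1).
\end{equation}

\paragraph{Learning}
The game is repeated, and the benchmark is updated by $\mu_{n+1}=(1-l_n)\mu_n+l_n\Phi(\mu_n)$. For $l_n\equiv1$, agents are ranked against the previous period. A constant $l_n<1$ gives a moving average, and $l_n=1/(n+1)$ gives fictitious play. A single agent has no influence on future benchmarks, so it is optimal for her to play the best response in each period.

We represent $\mu$ by $F=F_\mu\circ q_{\mu^*}$. The equilibrium becomes $F=\id$, and the iteration reads
\begin{equation}\label{eq:iter}
F_{n+1}=(1-l_n)F_n+l_n\Phi(F_n),\qquad \Phi(F)(r)=\frac{\int_0^re^{v_F(s)}ds}{\int_0^1e^{v_F(s)}ds},\qquad v_F=b\circ F-b .
\end{equation}
The state space is $\F=\{F\in C^1[0,1]:F(0)=0,\ F(1)=1,\ F'>0\}$ with the $C^1$ topology. It is a Baire space, and $F'$ is the density of $\mu$ with respect to $\mu^*$. By Lemma~\ref{lem:apriori}, the iteration preserves $\F$, and $\mu_n\to\mu^*$ weakly if and only if $F_n\to\id$ in $C^1$.

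\begin{definition}
The bonus $b$ is \emph{learnable} if the set of $F_0\in\F$ for which $F_n\to\id$ is not meagre.
\end{definition}

This is a weak requirement, which makes the upper bound of Theorem~\ref{thm:main} stronger. Let $D_l$ be the closed disc of the complex plane with diameter $[-\rho,1]$, where
\[
\rho=\frac{l}{2-l}\in[l/2,\,l].
\]

\begin{prop}[Spectral criterion]\label{prop:crit}
\leavevmode
\begin{enumerate}
\item[(i)] If $M$ has no zero in $D_l$, then $F_n\to\id$ for all $F_0$ in a neighborhood of $\id$. In particular, $b$ is learnable.
\item[(ii)] Suppose that $b$ is strict, or that $l_n<1$ for all $n$. If $M$ has a zero in the interior of $D_l$, then $b$ is not learnable.
\end{enumerate}
\end{prop}

\subsection{The Principal's problem}

\subsubsection{Homogeneous population}
Agents accept a contract if $V\ge\Vpi+\bar V$, for a given margin $\bar V$. Adding a constant to $b$ changes neither the equilibrium nor the dynamics, so the retailer chooses this constant to make the constraint binding. By~\eqref{eq:equil}, the mean bonus paid is then $\bar V+2c\sigma^2H$, where
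\[
H=\int_0^1b(r)\,dr+\ln M(1).
\]
In return, mean consumption falls by $m\sigma\sqrt T$, where $m=-\Esp[\xi]$ under $\mu^*$.

Before any bonus, an effort $a$ gives the utility $\Vpi-c\,\Esp\int_0^T(a+\frac p{2c})^2dt$. By Jensen's inequality, any acceptable contract that achieves the same mean saving, whether rank-based or not, must therefore pay at least $\bar V+c\sigma^2m^2$ on average. Normal scores with $\kappa=m$ attain this bound, and the optimal contract of~\cite{ABDJ} is of this form. We define the \emph{waste} of $b$ as
\[
\W(b)=H-\tfrac12m^2\ \ge0 .
\]
Thus $2c\sigma^2\W(b)$ is the profit lost per customer, compared with the best contract having the same mean consumption. Set
\[
\psi_l(A)=\frac{\ln(1+lA)}{l}\quad\text{for } l>0,\qquad\psi_0(A)=A .
\]

\begin{theorem}[Waste of learnable bonuses]\label{thm:main}
There are absolute constants $C$ and $A_0$ such that the following holds for every damping sequence satisfying Assumption~\ref{hyp:l}.
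\begin{enumerate}
\item[(i)] Every strict learnable bonus with spread at most $A$ satisfies $\W(b)\le C\psi_l(A)$. Strictness is not needed if $l_n<1$ for all $n$.
\item[(ii)] For every $A\ge A_0$, there is a smooth, strict, learnable bonus with spread at most $A$ and $\W(b)\ge\psi_l(A)/C$.
\end{enumerate}
\end{theorem}

The proof of (i) has two parts. A wasteful bonus spreads identical agents over very different effort levels, and this requires the variance of the prizes to be large compared with $H$ (Lemma~\ref{lem:waste}). Such a variance forces $M$ to vanish near the origin (Lemma~\ref{lem:var}), which makes the equilibrium unstable.

To interpret the bound, fix $l>0$ and consider strict learnable bonuses with $m\to\infty$ and $\ln A=o(m^2)$. Then $H/(m^2/2)\to1$, so all of them are asymptotically cost-minimal.

\begin{remark}
The linear bonus $b(r)=A(1-r)$ has $M(z)=(1-e^{-Az})/(Az)$, whose zeros are $2\pi ik/A$, $k\neq0$. It is always learnable by fictitious play. Formula~\eqref{eq:equil} gives $H\sim A/2$ and $m\sim\frac23\sqrt{2A}$ as $A\to\infty$, so it costs $9/8$ of the minimum. For $l>0$, it ceases to be learnable once $A>2\pi/\sqrt\rho$.
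\end{remark}

Learnability also constrains the shape of the bonus.

\begin{corollary}
Let $l>0$, and let $b$ be strict and learnable with spread $A<\infty$. Let $s$ be the standard deviation of the prize $b(U)$, with $U$ uniform on $(0,1)$. Then the standardized prize is within Kolmogorov distance $C\ln(2+lA)/(ls)$ of the standard normal law.
\end{corollary}
\begin{proof}
By~\cite[Theorem~1.1]{DGTT}, a bounded standardized variable whose characteristic function $\Psi$ has no zero in the disc $|u|\le r$ is within Kolmogorov distance $C(1+\ln^+\ln\max_{|u|=r}|\Psi(u)|)/r$ of the standard normal law. By Proposition~\ref{prop:crit}(ii) we may take $r=s\rho/2$, and then $|\Psi|\le e^{\rho A/2}$.
\end{proof}

\subsubsection{Heterogeneous population}
In~\cite{ABDJ}, each sub-population $k$ is ranked separately and receives $B_k=\xnom_k\beta$, for a common unitary bonus $\beta$. Its normalized bonus is $\theta_k\beta$, and we call $\theta_k=\xnom_k/(2c_k\sigma_k^2)$ its \emph{stake}. A retailer who is unsure of these parameters would like $\beta$ to be learnable at every stake.

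\begin{theorem}[Characterization of the optimal shape]\label{thm:gauss}
Let $l>0$. Let $\beta$ be a strict bonus with $\beta(r)=O(|\ln r(1-r)|^\alpha)$ for some $\alpha<1$. If $\beta$ is a normal-scores bonus, then $\theta\beta$ is learnable for every $\theta>0$. Otherwise, $\theta\beta$ fails to be learnable for all sufficiently large $\theta$.
\end{theorem}
\begin{proof}
Let $M$ be the transform of $\beta$, so that $M(\theta\,\cdot)$ is that of $\theta\beta$. For normal scores, $M$ is the exponential of a quadratic polynomial, and Proposition~\ref{prop:crit}(i) applies. If $M(z_0)=0$, then $z_0/\theta$ is interior to $D_l$ for $\theta>|z_0|/\rho$, and Proposition~\ref{prop:crit}(ii) applies.

It remains to identify $\beta$ when $M$ has no zero. The growth condition gives $\ln\max_{|z|=t}|M(z)|=O(t^{1/(1-\alpha)})$. By Hadamard's theorem, $M$ is the exponential of a polynomial. Marcinkiewicz's theorem~\cite{Mar} states that a characteristic function of this form is that of a Gaussian law. Since $\beta$ is continuous and decreasing, it is a decreasing affine function of $N^{-1}$.
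\end{proof}

The linear bonus shows that the assumption $l>0$ is needed.

\section{Global behavior of the optimal reward}\label{sec:global}

For normal scores, $M$ has no zero, so the derivative of $\Phi$ at the equilibrium has spectrum $\{0\}$ (Lemma~\ref{lem:diff}). One may therefore hope for global convergence. It holds for small targets, but not in general. Recall that $\kappa$ is the mean saving, measured in standard deviations.

\begin{theorem}[Global convergence and cycles]\label{thm:global}
Let $b=-\kappa N^{-1}$.
\begin{enumerate}
\item[(i)] If $\kappa<\sqrt{2/\pi}$, then $F_n\to\id$ for every $F_0\in\F$ and every damping sequence satisfying Assumption~\ref{hyp:l}.
\item[(ii)] There is $\kappa_0$ such that, for every $\kappa\ge\kappa_0$, the map $\Phi$ has an orbit of minimal period three in $\F$.
\end{enumerate}
\end{theorem}

The spectrum does not move with $\kappa$, so these cycles cannot be found by bifurcation from the equilibrium. We obtain them from a zero of a nonlinear Stokes constant, which we show to be an entire function of order less than one.

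\begin{corollary}
Let $l_n\equiv1$ and let $\beta$ be as in Theorem~\ref{thm:gauss}. For every sufficiently large $\theta$, there is $F_0\in\F$ from which the iteration with bonus $\theta\beta$ does not converge to the equilibrium.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:global}(ii) if $\beta$ is a normal-scores bonus, and Theorem~\ref{thm:gauss} otherwise.
\end{proof}

\section{Application to Energy Savings}\label{sec:appli}

\paragraph{Instance}
We take the first sub-population of~\cite{ABDJ}, with $c=24$, $\sigma=0.57$, $T=3$ and $\xpi=29.7$ MWh. One unit of $b$ is then worth $2c\sigma^2\approx15.6$ euros. The optimal saving of $4.1\%$ reported there corresponds to $\kappa\approx1.23$.

\paragraph{A bonus that no damping can learn}
Let $B$ decrease linearly from $200$ euros at rank $0$ to $100$ euros at rank $18/19$, and then linearly to $0$ at rank $1$. This bonus belongs to the class of piecewise linear rewards with $20$ nodes over which~\cite{ABDJ} optimizes. With $a=100/(2c\sigma^2)\approx6.41$,
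\[
M(z)=\frac{(1+18e^{-az})(1-e^{-az})}{19\,az}.
\]
The zero $(\ln18+i\pi)/a$ is interior to $D_0$, because $a>\ln18+\pi^2/\ln18\approx6.31$. Since $D_0\subset D_l$, the bonus is not learnable for any sequence satisfying Assumption~\ref{hyp:l}, including fictitious play.

\paragraph{Capping the optimal bonus}
An actual contract must be bounded. A moderate cap preserves learnability.

\begin{prop}
If $a\ge\sqrt2\,\kappa+6/5$, then $b=-\kappa\max(-a,\min(a,N^{-1}))$ is learnable for every damping sequence satisfying Assumption~\ref{hyp:l}.
\end{prop}
\begin{proof}
Let $Z$ be standard normal, and let $z=x+iy$ with $|z|\le1$. Then $a-\kappa|x|\ge\kappa|y|+6/5$, and so
\[
|M(z)-e^{\kappa^2z^2/2}|\le2\,\Esp\big[e^{\kappa|x||Z|};|Z|>a\big]\le2e^{(\kappa^2x^2-(a-\kappa|x|)^2)/2}\le2e^{-18/25}\,|e^{\kappa^2z^2/2}| .
\]
As $2e^{-18/25}<1$, the function $M$ has no zero in $D_1\supset D_l$.
\end{proof}

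In our instance, a cap at three standard deviations suffices. This conclusion is local: the value $\kappa\approx1.23$ lies outside the range of Theorem~\ref{thm:global}(i).

\section{Extensions}\label{sec:ext}

\paragraph{General reward $R(x,r)$}
The iteration is proposed in~\cite{ABDJ} for rewards that couple consumption and rank. Suppose that $R$ is continuous, and that $\partial_rR$ is continuous outside finitely many values of $r$. Suppose also that $\eta(r)=\sup_xr(1-r)|\partial_rR(x,r)|/(2c\sigma^2)$ is bounded and vanishes at both ends. Given an equilibrium with quantile function $q$, put
\[
v_F(s)=\frac{R(q(s),F(s))-R(q(s),s)}{2c\sigma^2},\qquad a_F(s)=\frac{\partial_rR(q(s),F(s))}{2c\sigma^2}.
\]
The proof of Proposition~\ref{prop:crit} uses the reward only through $v_F$, $a_F$ and $\eta$. The proposition therefore holds for this equilibrium, with $b$ a primitive of $a_{\id}$ and with strictness meaning $\partial_rR<0$. Theorem~\ref{thm:main} has no such extension, since a reward that ignores the rank is always learnable, however wasteful.

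\section{Conclusion}
In the homogeneous ranking game, the worst waste of a strict learnable bonus of large spread $A$ is of order $l^{-1}\ln(1+lA)$. A short memory thus rules out inefficient contracts, while fictitious play does not. The optimal bonus is locally attracting at all stakes, but without damping it is not globally attracting for large targets. We have not determined the exact range of targets for which it is globally attracting, nor whether cycles exist when $l<1$.

\appendix
\section{Proofs}

We begin with two lemmas on the map $\Phi$. Let $\logit r=\ln\frac r{1-r}$ and $d(F)=\sup_r|\logit F(r)-\logit r|$. The quantity $d$ is finite on $\F$, and its sublevel sets are convex.

\begin{lemma}\label{lem:apriori}
We have $\Phi(\F)\subset\F$ and $d(\Phi(F))\le2\sup|v_F|$. Along every orbit, $d(F_n)$ is bounded. If $F_n\to\id$ pointwise, then $F_n\to\id$ in $C^1$.
\end{lemma}
\begin{proof}
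The slope of $b$ in the variable $\logit r$ has modulus $\eta$. Hence $v_F(s)\to0$ as $s\to0$ or $1$, uniformly on each set $\{d\le D\}$, which gives $\Phi(\F)\subset\F$. For the same reason $|v_F|\le C_b+d(F)/4$, with $C_b$ depending only on $\eta$. The bound on $d(\Phi(F))$ follows directly from~\eqref{eq:iter}. So $\{d\le D\}$ is invariant under the iteration when $D\ge4C_b$.

If $F_n\to\id$ pointwise, the convergence is uniform by monotonicity. Then $v_{F_n}\to0$ uniformly, and so $\Phi(F_n)'\to1$ uniformly. Since $\sum l_n=\infty$, we get $F_n'\to1$ uniformly.
\end{proof}

Let $X$ be the Banach space of functions $u(r)=r(1-r)\tilde u(r)$ with $\tilde u\in C[0,1]$, normed by $\|u\|=\sup|\tilde u|$. Let $X_0$ be the closed subspace on which $u'(0)=u'(1)$. The set $\F$ embeds continuously in $\id+X$, and $\Phi$ is defined on a neighborhood of $\F$ in $\id+X$. Put $a_F=b'\circ F$.

\begin{lemma}\label{lem:diff}
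Let $F\in\F$ and $G=\Phi(F)$.
\begin{enumerate}
\item[(i)] The map $\Phi$ is strictly differentiable at $F$ in the norm of $X$. Its derivative is compact, takes values in $X_0$, and is given by
\[
(L_Fu)(r)=\int_0^ra_Fu\,dG-G(r)\int_0^1a_Fu\,dG .
\]
\item[(ii)] The operator $L_F$ has no non-zero real eigenvalue. The spectrum of $L_{\id}$ is $\{0\}\cup\{1/z:M(z)=0\}$.
\item[(iii)] The operator $(1-t)I+tL_F$ maps $X_0$ onto a dense subspace of $X_0$ if $0<t<1$, and also if $t=1$ and $b$ is strict.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\mathcal Jg(r)=\int_0^rg-r\int_0^1g$, so that $\Phi(F)=\id+\mathcal J(e^{v_F})/\int_0^1e^{v_F}$. The ratio $\mathcal Jg(r)/(r(1-r))$ is the mean of $g$ on $[0,r]$ minus its mean on $[r,1]$. This gives the following property:
\begin{quote}
$(*)$ if the functions $g_k$ are uniformly bounded, tend to $0$ at both ends uniformly in $k$, and converge weakly to $0$ in $L^2$, then $\|\mathcal Jg_k\|\to0$.
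\end{quote}
Let $F_k^0\ne F_k^1$ tend to $F$ in $\id+X$. Set $u_k=F_k^1-F_k^0$ and $F_k^t=F_k^0+tu_k$. Then
\[
g_k:=\frac{e^{v_{F^1_k}}-e^{v_{F^0_k}}-e^{v_F}a_Fu_k}{\|u_k\|}=\frac{u_k}{\|u_k\|}\int_0^1\big(e^{v_{F_k^t}}a_{F_k^t}-e^{v_F}a_F\big)dt .
\]
For some $D$ and all large $k$ we have $d(F_k^t)\le D$, and therefore $s(1-s)|a_{F_k^t}(s)|\le e^D\eta(F_k^t(s))$. Since $F$ is strictly increasing, $g_k\to0$ outside a finite set. So $(*)$ applies and $\int g_k\to0$. The quotient rule now gives strict differentiability and the formula for $L_F$.

For compactness, take a bounded sequence $u_k$, extract a subsequence along which $e^{v_F}a_Fu_k$ converges weakly, and apply $(*)$ to the difference with the limit. The range lies in $X_0$ because $a_Fu$ vanishes at both ends and $G'(0)=G'(1)$.

(ii) Suppose $u=zL_Fu$ with $u\ne0$. Let $b_F$ be a primitive of $a_FG'$, and let $k=\int_0^1a_Fu\,dG$. Then $(ue^{-zb_F})'=-zk\,e^{-zb_F}G'$ almost everywhere. Since $b_F=o(|\ln r(1-r)|)$, the function $ue^{-zb_F}$ vanishes at both ends. Hence $k\neq0$ and $\int_0^1e^{-zb_F}dG=0$. This is impossible for real $z$, and it reads $M(z)=0$ when $F=\id$.

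Conversely, if $M(z)=0$, put
\[
u(r)=e^{zb(r)}\int_0^re^{-zb}=-e^{zb(r)}\int_r^1e^{-zb}.
\]
As $r\to0$ we have $|b(r)-b(rt)|\le o(1)|\ln t|$ uniformly in $t\in(0,1)$, so $u(r)/r\to1$ by dominated convergence. Likewise $u(r)/(1-r)\to-1$ as $r\to1$. Thus $u$ lies in the complexification of $X$. Integrating $u'=zb'u+1$ gives $u=zL_{\id}u$.

(iii) For $t<1$, the operator is invertible on $X_0$ by (ii) and the Fredholm alternative. Let $t=1$. On a compact subinterval of $(0,1)$, the function $a_F$ is bounded and almost everywhere non-zero. The products $a_Fu$, with $u$ continuous and supported in that interval, are therefore dense in $L^1$ of the interval. So the closure of $L_FX_0$ contains $r\mapsto\int_0^rg\,dG-G(r)\int_0^1g\,dG$ for every compactly supported $g\in L^1(0,1)$. These are exactly the absolutely continuous functions that vanish at $0$ and $1$ and whose derivative equals the same multiple of $G'$ near both ends. They are dense in $X_0$.
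\end{proof}

\subsection*{Proof of Proposition~\ref{prop:crit}}
Write $L=L_{\id}$, $T_n=I+l_n(L-I)$ and $u_n=F_n-\id$. Then $u_{n+1}=T_nu_n+l_n\mathcal R(u_n)$, where $\mathcal R(0)=0$ and the Lipschitz constant of $\mathcal R$ on a ball around $0$ tends to $0$ with the radius.

Let $\chi(\lambda)=(|1-l+l\lambda|-1)/l$ if $l>0$, and $\chi(\lambda)=\re\lambda-1$ if $l=0$. We have $\chi(0)=-1$, and $\chi(1/z)$ has the sign of $l+2(1-l)\re z-(2-l)|z|^2$. It is therefore positive inside $D_l$ and negative outside.

If $\chi<\alpha$ on the spectrum of $L$ in a spectral subspace, that subspace has an equivalent norm with $|T_nu|\le(1+\alpha l_n)|u|$ for large $n$. If $\chi>\alpha>0$ there, it has an equivalent norm satisfying the reverse inequality. For $l>0$, this is the usual renorming adapted to $I+l(L-I)$ or to its inverse. For $l=0$, one uses a norm adapted to the group $e^{t(L-I)}$ together with $T_n=e^{l_n(L-I)}+O(l_n^2)$.

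(i) Here $\chi<-2\gamma$ on the whole spectrum, for some $\gamma>0$. So $|u_{n+1}|\le(1-\gamma l_n)|u_n|$ whenever $n\ge n_0$ and $u_n$ is in a small ball. By continuity, $u_{n_0}$ is in that ball if $F_0$ is close to $\id$. Then $u_n\to0$.

(ii) Split $X=X^u\oplus X^c$, where $X^u\ne\{0\}$ is the spectral subspace of the finitely many eigenvalues with $\chi>0$. Note that $X^u=LX^u\subset X_0$. Choose $\gamma>0$ and norms such that, for $n\ge n_0$, the operator $T_n$ expands $X^u$ by at least $1+3\gamma l_n$ and $X^c$ by at most $1+\gamma l_n$. Equip $X$ with the maximum of the two norms. Let $\mathbb B$ be a closed ball around $0$ on which $\mathcal R$ is $\gamma$-Lipschitz.

For $k\ge n_0$, let $\mathcal C_k$ be the closed set of $F_0\in\F$ such that $u_n\in\mathbb B$ for all $n\ge k$. Let $\Delta_n$ be the difference of two orbits starting in $\mathcal C_k$. If $n\ge k$ and $|\Delta_n^u|>|\Delta_n^c|$, then
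\[
|\Delta^u_{n+1}|\ge(1+2\gamma l_n)|\Delta^u_n|>|\Delta^c_{n+1}| .
\]
By induction $\Delta_n$ would be unbounded. Hence $\Delta_k$ lies in the closed cone $\mathcal K=\{\Delta:|\Delta^u|\le|\Delta^c|\}$.

Suppose that $\mathcal C_k$ has an interior point. At that point, the derivative of $F_0\mapsto F_k$ sends every polynomial of $X_0$ into $\mathcal K$. These polynomials are dense in $X_0$, so Lemma~\ref{lem:diff}(iii) and the chain rule give $X_0\subset\mathcal K$. This contradicts $\{0\}\neq X^u\subset X_0$. Each $\mathcal C_k$ is thus nowhere dense, and every orbit converging to $\id$ starts in one of them. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
Let $b$ have spread at most $A$. Take $\xi\sim\mu^*$, and let $Y=b(F_{\mu^*}(\xi))-\int_0^1b$ be the centered prize. Then $|Y|\le A$ and $H=\ln\Esp[e^{-Y}]$, so that $\W(b)\le H\le A$.

\begin{lemma}\label{lem:waste}
If $H>0$, then, with $\ell=\ln(2+A)$,
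\[
\W(b)\le C\Big(\frac{\Var Y+\ell^2}{H}+\ell\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:equil}, $\xi$ has density $f=M(1)\,\varphi\,e^{b\circ F_{\mu^*}}$. With $S=-\ln(\sqrt{2\pi}f(\xi))$, this gives
\begin{equation}\label{eq:ident}
\tfrac12\xi^2=H+Y+S,\qquad\text{and hence}\qquad\W(b)=\tfrac12\Var\xi-\Esp[S].
\end{equation}
The ratio $f/\varphi$ is non-increasing and at most $e^A$. Monotonicity gives $F_{\mu^*}\ge N$, so that $\Esp[(\xi^+)^2]\le1/2$. It also gives $f(x)\le\varphi(x)/N(x)\le1+|x|$. Using this bound for $|x|\le\sqrt{2A}$ and $f\le e^A\varphi$ elsewhere, we get $f\le1+\sqrt{2A}$. Thus $S\ge-C\ell$.

For $t\ge0$, splitting according to whether $|\xi|\le\sqrt{2(A+t)}$ gives $\mathbb P(S>t)\le(2\sqrt{A+t}+1)e^{-t}$. It follows that $\Esp[S^2]\le C\ell^2$.

Finally, $\xi+\sqrt{2H}=(\sqrt{2H}-|\xi|)+2\xi^+$, and $(\sqrt{2H}-|\xi|)^2\le2(Y+S)^2/H$ by~\eqref{eq:ident}. Therefore
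\[
\Var\xi\le\Esp\big[(\xi+\sqrt{2H})^2\big]\le\frac{8(\Var Y+\Esp[S^2])}H+4 .
\]
Inserting this in~\eqref{eq:ident} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:var}
If $0<\rho\le1$ and $M$ has no zero in $\{|z|<\rho\}$, then
\[
\Var Y\le C\,\frac{\ln(2+\rho A)}{\rho}\Big(H+\frac1\rho\Big).
\]
\end{lemma}
\begin{proof}
The function $k(\zeta)=\rho^{-1}\ln\Esp[e^{-\rho\zeta Y}]=\sum_{j\ge2}k_j\zeta^j$ is holomorphic in the unit disc, and $k_2=\rho\Var Y/2$. Since $\re k\le A$, Carath\'eodory's inequality gives $|k_j|\le2A$. By convexity of $s\mapsto\ln\Esp[e^{-sY}]$ on $[0,1]$,
\[
\re k(\zeta)\le k(\re\zeta)\le H\re\zeta\qquad\text{if }\re\zeta\ge0 .
\]
In particular, $g(t)=-\re k(it)/t^2$ is non-negative for real $t$, and $g(0)=k_2$.

We integrate the holomorphic function $k(\zeta)(\zeta^{-2}+4)$ around the right half of the disc of radius $1/2$ and take imaginary parts, as in Carleman's formula. This gives
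\[
\int_{-1/2}^{1/2}g(t)(1-4t^2)\,dt=4\int_{-\pi/2}^{\pi/2}\re k(\tfrac12e^{i\vartheta})\cos\vartheta\,d\vartheta\le\pi H .
\]
So the integral of $g$ over $[-1/4,1/4]$ is at most $4\pi H/3$.

Let $P$ be the Taylor polynomial of $g$ of order $n=\lceil\ln(2+\rho A)\rceil$. The Taylor coefficients of $g$ are bounded by $2A$, so $|g-P|\le A4^{-n}\le1/\rho$ on $[-1/4,1/4]$. Bernstein's inequality, applied at the center of this interval to $t\mapsto\int_0^tP$, gives
\[
k_2=P(0)\le4(n+1)\int_{-1/4}^{1/4}|P|\le4(n+1)\Big(\frac{4\pi H}3+\frac1{2\rho}\Big).\qedhere
\]
\end{proof}

\noindent\textit{Upper bound.}
If $\rho A\le1$, then $lA\le2$ and $\W(b)\le A\le C\psi_l(A)$. Assume now $\rho A>1$. Then $\rho^{-1}\ln(2+\rho A)\le C\psi_l(A)$. We also have $\ell\le C\psi_1(A)\le C\psi_l(A)$, because $\psi_l$ is non-increasing in $l$. If $H\le\max(\ell,1/\rho)$, the claim follows from $\W(b)\le H$. Otherwise, $M$ has no zero in $\{|z|<\rho\}$ by Proposition~\ref{prop:crit}(ii), and the two lemmas give
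\[
\W(b)\le C\big(\rho^{-1}\ln(2+\rho A)+\ell\big)\le C\psi_l(A).
\]

\noindent\textit{Lower bound.}
We use prizes with a truncated Poisson law. Define $J>0$ by $6Je^{\rho J}=A$. Then $\psi_l(A)\le\psi_\rho(A)\le7J$. In particular $J\ge\frac17\ln(1+A)$ is large when $A$ is. Let $x=e^{\rho J}$ and $n=\lceil4x\rceil$. Let $b_0$ be the non-increasing step function equal to $jJ$ on an interval of length $p_0/j!$, for $0\le j\le n$. Here $p_0=(\sum_{j\le n}1/j!)^{-1}\in[1/e,1/2]$. The spread of $b_0$ is $nJ\le5A/6$.

The transform of $b_0$ is $p_0\sum_{j\le n}w^j/j!$ with $w=e^{-Jz}$. On $D_l$ we have $|w|\le x$, and so
\[
\Big|\sum_{j>n}\frac{w^j}{j!}\Big|\le e^{-n}e^{ex}<e^{-x}\le|e^w| .
\]
Thus the transform has no zero in $D_l$. Moreover, $P(r)=\int_0^re^{-b_0}/\int_0^1e^{-b_0}$ satisfies
\[
P(1/2)\le\frac{e^{-J}}{2p_0}<2e^{-J},\qquad1-P(5/6)\le\frac1{6p_0}<\frac12 .
\]
The absence of zeros and the two strict inequalities persist under uniformly bounded $L^1$ approximation. They therefore hold for some $b\in C^\infty[0,1]$ with $b'<0$ and spread at most $A$. This bonus is learnable by Proposition~\ref{prop:crit}(i).

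By~\eqref{eq:equil}, for large $J$ we have $\mathbb P(\xi\le-\sqrt J)\ge1/2$ and $\mathbb P(\xi\ge0)\ge1/6$. Hence $\Var\xi\ge J/12$. Gaussian laws maximize entropy for a given variance, so $\Esp[S]\le\frac12(1+\ln\Var\xi)$. By~\eqref{eq:ident}, $\W(b)\ge J/30\ge\psi_l(A)/210$ once $A\ge A_0$. \qed

\subsection*{Proof of Theorem~\ref{thm:global}}
\textit{Part (i).} We have $N(y)N(-y)/\varphi(y)\le\sqrt{2\pi}/4$ for all $y$, see~\cite[Lemma~2.3]{CGS}. Hence $\lambda:=2\sup\eta<1$. Since $|v_F|\le d(F)\sup\eta$, Lemma~\ref{lem:apriori} gives $d(\Phi(F))\le\lambda d(F)$. Let $D_k=\sup_{n\ge k}d(F_n)<\infty$. For $n>k$, the iterate $F_n$ is a convex combination of $F_k$, with a weight tending to $0$, and of an element of $\{d\le\lambda D_k\}$. So $\limsup_nd(F_n)\le\lambda D_k$. Letting $k\to\infty$ gives $d(F_n)\to0$.

\medskip\noindent\textit{Part (ii).} We write a cycle as a solution of a differential system that decays at both ends of the real line. We construct solutions on the two half-lines, continue them into the complex plane, and match them near a turning point.

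\medskip\noindent\textit{Step 1: reduction to a differential system.}
Vectors are indexed by $j\in\mathbb Z/3\mathbb Z$, and functions act on them componentwise. Let $(\mathsf Sw)_j=w_{j-1}$, and let $\Pi$ subtract the mean of the components. Suppose that $\mathsf e\in\R^3\setminus\{0\}$ and $w\in C^1(\R,\R^3)$ have zero mean, that $|w_j'|\le1/2$, that $w\to0$ at $\pm\infty$, and that
\begin{equation}\label{eq:ode}
\Pi\ln(1+w')=(x-\kappa\mathsf S)w+\tfrac12\Pi w^2+\mathsf e,\qquad x\in\R .
\end{equation}
We claim that $\Phi$ then has a cycle. Let $g$ be the mean of the components of $\ln(1+w')-w^2/2$, which is a bounded function. Let $z_j=x+w_j$. Then~\eqref{eq:ode} says that $\frac d{dx}N(z_j)=\varphi(x)\exp(g-\kappa w_{j-1}+\mathsf e_j)$. Define the increasing function $y(x)$ by
\[
N(y-\kappa)=\frac1Z\int_{-\infty}^x\varphi(x'-\kappa)e^{g(x')}dx',
\]
where $Z$ is the integral over $\R$. Since $g$ is bounded, $y-x\to0$ at $\pm\infty$. Define $F_j$ by $F_j(N(y))=N(z_j)$. The identity $\varphi(x)e^g=Z\varphi(y)y'e^{\kappa(y-x)}$ gives
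\[
F_j'=Ze^{\mathsf e_j}e^{-\kappa(z_{j-1}-y)}=Ze^{\mathsf e_j}e^{v_{F_{j-1}}} .
\]
Hence $F_j\in\F$ and $F_j=\Phi(F_{j-1})$. The numbers $F_j'(0)=Ze^{\mathsf e_j}$ are not all equal, so the minimal period is three.

Let $\omega=e^{2\pi i/3}$. Write $w_j=\omega^{-j}W_1+\omega^jW_2$ and $\mathsf e_j=\omega^{-j}\varepsilon_1+\omega^j\varepsilon_2$, with $(\varepsilon_1,\varepsilon_2)=(\varepsilon,\bar\varepsilon)$. Put
\[
t=x+\kappa/2,\qquad\kappa'=\kappa\sqrt3/2,\qquad\tau_1=t-i\kappa',\qquad\tau_2=t+i\kappa' .
\]
Then~\eqref{eq:ode} becomes
\begin{equation}\label{eq:W}
W_k'=\tau_kW_k+\varepsilon_k+Q_k(W,W'),\qquad k=1,2,
\end{equation}
where $Q_1,Q_2$ are the coordinates of $\Pi(w^2/2+w'-\ln(1+w'))$. The map $Q$ is holomorphic near $0$, vanishes there to second order and has real Taylor coefficients. It is even in $W$ and commutes with the exchange of the two indices. Moreover,
\[
Q_1\big((U,0),(P,0)\big)=q(P):=\sum_{n=4,7,10,\dots}\frac{(-P)^n}{n}.
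\]
We look for $\varepsilon\neq0$ and a small solution of~\eqref{eq:W} on $\R$ that decays at $\pm\infty$ and satisfies $W_2=\overline{W_1}$.

\medskip\noindent\textit{Step 2: one-sided solutions.}
Fix $E\ge1$ and let $|\varepsilon|\le E$. Put $\varrho=C_2E$, where $C_2$ is a large absolute constant, and assume $\kappa'>2\varrho$. Let $\alpha=\pi/8$, $d_1=e^{-i\alpha}$, $d_2=e^{i\alpha}$, $\delta=\min(|\tau_1|,|\tau_2|)$ and
\[
\Omega=\{t:\re t\le0,\ |\im t|\le\kappa'-\varrho+|\re t|\tan\alpha\}.
\]
On $\Omega$ we have $\delta\ge\varrho\cos\alpha$ and $\re(\tau_kd_k)\le-|\tau_k|\sin\alpha$. For $t\in\Omega$, the rays $t-sd_k$, $s\ge0$, stay in $\Omega$, and $\delta\ge\delta(t)\cos\alpha$ along them.

For $h$ bounded and continuous on $\Omega$ and holomorphic inside, the function
\[
\mathcal G_kh(t)=d_k\int_0^\infty e^{\tau_kd_ks-d_k^2s^2/2}\,h(t-sd_k)\,ds
\]
satisfies $(\mathcal G_kh)'=\tau_k\mathcal G_kh+h$. With $\|h\|=\sup\delta^2|h|$, we obtain
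\[
|\mathcal G_kh|\le\frac{C\|h\|}{|\tau_k|\delta^2},\qquad|(\mathcal G_kh)'|\le\frac{C\|h\|}{\delta^2}.
\]
Also $\mathcal G_k1=U_1(\tau_k)$, where $U_1(\tau)=\int_0^\infty e^{\tau s-s^2/2}ds$. The rotated integral gives $|U_1(\tau_k)|\le C/|\tau_k|$ and $|U_1'(\tau_k)|\le C/|\tau_k|^2$.

We set $W_k=\varepsilon_kU_1(\tau_k)+\mathcal G_kh_k$ and solve $h=Q(W,W')$ in the ball $\|h\|\le C_1E^2$. If $C_2\ge2C_1\ge2$, then in this ball
\begin{equation}\label{eq:bounds}
|W_k|\le CE/|\tau_k|,\qquad|W'|\le CE/\delta,
\end{equation}
with $C$ independent of $C_1$ and $C_2$. For large $C_2$ it follows that $\|Q(W,W')\|\le CE^2$, and that $h\mapsto Q(W,W')$ has Lipschitz constant at most $CE/\varrho=C/C_2$. Choosing first $C_1$ and then $C_2$ large, we get a contraction of the ball.

Its fixed point gives a solution $W^-(t;\varepsilon)$ of~\eqref{eq:W} on $\Omega$, continuous in $\varepsilon$. By uniqueness, $W_2^-(t)=\overline{W_1^-(\bar t)}$. By the symmetries of $Q$,
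\[
W^+(t;\varepsilon)=-\big(W_2^-,W_1^-\big)(-t;\bar\varepsilon)
\]
is a solution on $-\Omega$ with the same properties.

\medskip\noindent\textit{Step 3: one complex equation suffices for matching.}
Both solutions are defined on the segment $t=iy$, $|y|\le\kappa'-\varrho$. Let $\Delta=W^--W^+$, and let $\Sigma_\kappa(\varepsilon)$ be the value of $\Delta_1$ at the top of the segment. We claim that $\Sigma_\kappa(\varepsilon)=0$ implies $\Delta\equiv0$.

Put $P_k=\tau_k\Delta_k$. By~\eqref{eq:W} and~\eqref{eq:bounds}, $|\Delta'-P|\le(C/C_2)(|\Delta|+|\Delta'|)$, so $|\Delta'-P|\le|P|/4$ for large $C_2$. On the segment, $i\tau_1=|\tau_1|$ and $i\tau_2=-|\tau_2|$. Therefore $\mathcal E=|\tau_1||\Delta_1|^2-|\tau_2||\Delta_2|^2$ satisfies
\[
\frac{d\mathcal E}{dy}=-|\Delta|^2+2\re\sum_k\overline{P_k}\,\Delta_k'\ \ge\ \tfrac12|P|^2 .
\]
If $\Delta_1$ vanishes at the top, then $\Delta_2$ vanishes at the bottom by conjugation. So $\mathcal E\le0$ at the top and $\mathcal E\ge0$ at the bottom, which forces $P\equiv0$.

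In that case $W^-$ and $W^+$ join at $t=0$ into a $C^1$ solution on $\R$. By~\eqref{eq:bounds}, it meets the requirements of Step~1. It remains to find a non-zero root of $\Sigma_\kappa$.

\medskip\noindent\textit{Step 4: the limit $\kappa\to\infty$.}
In the variable $\tau=\tau_1$, the set $\Omega$ increases to $\Omega_\infty=\{\re\tau\le0,\ \im\tau\le-\varrho+|\re\tau|\tan\alpha\}$. On this set, the contraction of Step~2, with $\delta=|\tau|$, gives a solution $U^-=\varepsilon U_1+\mathcal G_1h$ of
\begin{equation}\label{eq:inner}
U'=\tau U+\varepsilon+q(U').
\end{equation}
It is holomorphic in $\varepsilon$, and unique among solutions of this form with $\|h\|\le C_1E^2$, even if $h$ is only defined in the interior. The function $U^+(\tau;\varepsilon)=-\overline{U^-(-\bar\tau;\bar\varepsilon)}$ also solves~\eqref{eq:inner}.

Let $\kappa\to\infty$ and $\varepsilon_\kappa\to\varepsilon$. By Montel's theorem, $h_1$ converges along a subsequence in the interior of $\Omega_\infty$. By~\eqref{eq:bounds} and Cauchy's estimate, $W_2^-$ and its derivative tend to $0$ there. So the limit of $W_1^-$ solves the fixed-point problem for~\eqref{eq:inner}, and equals $U^-$. The functions $W_1^-$ are uniformly Lipschitz, so the convergence extends to the boundary. Hence, uniformly for $|\varepsilon|\le E$,
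\begin{equation}\label{eq:limit}
\Sigma_\kappa(\varepsilon)\longrightarrow\Sigma(\varepsilon):=(U^--U^+)(-i\varrho;\varepsilon).
\end{equation}

\medskip\noindent\textit{Step 5: the Stokes constant is entire, of small order.}
On the half-line $\tau=-iy$, $y\ge\varrho$, the difference $\Delta=U^--U^+$ satisfies $(1-a)\Delta'=\tau\Delta$. Here $a$ is an average of values of $q'$, so that $|a|\le C(E/y)^3\le1/2$. Thus $\Delta e^{-\tau^2/2}$ solves a linear equation whose coefficient $\tau a/(1-a)$ has $L^1$ norm at most $CE^3/\varrho\le CE^2$. The limit
\[
\Theta(\varepsilon)=\lim_{y\to\infty}e^{y^2/2}(U^--U^+)(-iy;\varepsilon)
\]
therefore exists uniformly for $|\varepsilon|\le E$. It has the same zeros as $\Sigma$, and $|\Theta|\le e^{CE^2}$.

By uniqueness, $\Theta$ does not depend on $E$, so it is an entire function of order at most $2$. Since $q(\omega P)=\omega q(P)$, uniqueness also gives $\Theta(\omega\varepsilon)=\omega\Theta(\varepsilon)$. Hence $\Theta(\varepsilon)=\varepsilon\,\tilde\Theta(\varepsilon^3)$, where $\tilde\Theta$ is entire of order at most $2/3$.

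\medskip\noindent\textit{Step 6: $\tilde\Theta$ is not constant.}
We have $U^-=\varepsilon U_1+\varepsilon^4U_4+O(\varepsilon^7)$, where
\begin{equation}\label{eq:U4}
U_4'=\tau U_4+\tfrac14(U_1')^4 .
\end{equation}
The function $U_4$ is entire. It is the only solution of~\eqref{eq:U4} that is bounded on the negative real axis, so it is real on $\R$. For $n\in\{1,4\}$, the bounds of Step~2 and conjugation show that $U_n\to0$ at infinity in the closed left half-plane. Put $\Delta_n(\tau)=U_n(\tau)+U_n(-\tau)$. Then $\Delta_1(iy)=\sqrt{2\pi}e^{-y^2/2}$, so that $\tilde\Theta(0)=\sqrt{2\pi}$, and $e^{y^2/2}\Delta_4(iy)\to\tilde\Theta'(0)$ as $y\to\pm\infty$.

By Cauchy's formula, $U_n(\tau)=\frac1{2\pi}\int_\R\frac{\Delta_n(iy)}{iy-\tau}dy$ for $\tau<0$. With $\zeta=-\tau^{-2}$, this gives asymptotic expansions as $\tau\to-\infty$, which may be differentiated term by term:
\[
U_1\sim-\frac1\tau\sum_{k\ge0}(2k-1)!!\,\zeta^k,\qquad U_4\sim-\frac1\tau\sum_{k\ge0}a_k\zeta^k,\qquad a_k=\frac1{2\pi}\int_\R y^{2k}\Delta_4(iy)\,dy .
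\]
Thus $U_1'\sim-\sum_{k\ge1}(2k-1)!!\,\zeta^k$, and $\frac14(U_1')^4\sim\sum_kc_k\zeta^k$ with all $c_k\ge0$ and $c_4=1/4$. Equation~\eqref{eq:U4} gives $a_0=0$ and $a_k=(2k-1)a_{k-1}+c_k$. So $a_k/(2k-1)!!$ is non-decreasing, and positive for $k\ge4$. If $\tilde\Theta'(0)$ were zero, the integral formula for $a_k$ would give $a_k/(2k-1)!!\to0$. Hence $\tilde\Theta'(0)\ne0$.

\medskip\noindent\textit{Conclusion.}
By Hadamard's theorem, a non-constant entire function of order less than one has a zero. Since $\tilde\Theta(0)\neq0$, the function $\Theta$ has an isolated zero $\varepsilon_*\ne0$. Take $E=|\varepsilon_*|+1$, and choose a small disc around $\varepsilon_*$ that excludes $0$ and on whose boundary $\Sigma$ does not vanish. The holomorphic function $\Sigma$ has positive winding number along this boundary. By~\eqref{eq:limit}, so does the continuous function $\Sigma_\kappa$ for all large $\kappa$. Therefore $\Sigma_\kappa$ vanishes in the disc, and Steps~3 and~1 give the cycle. \qed

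\end{document}
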